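\documentclass[11pt]{amsart}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\var}{\mathrm{Var}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}

\begin{document}

\title[Iterating the refinement of the Brascamp-Lieb inequality]{How far can the one dimensional refinement of the Brascamp-Lieb inequality be iterated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Popescu extended the Brascamp-Lieb inequality on the line to an alternating expansion of the variance, which continues as long as certain recursively defined weights are positive. On numerical evidence he suggested that the thresholds for reaching order $n$ satisfy $t_n\to0$ for the quartic potential and $a_n\to\infty$ for the potential $x^2/2-a\log x^2$. We prove both limits, the thresholds being defined by the first loss of positivity. In contrast, for every $p>1$ we construct a potential growing like $|x|^p$ whose expansion never stops.
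\end{abstract}

\maketitle

\section{The Brascamp-Lieb inequality and its refinements}

Let $V:\R\to\R$ be smooth, with $V''>0$, and suppose that $\mu(dx)=e^{-V(x)}dx$ has mass one. Brascamp and Lieb \cite{BL} bound $\var_\mu(f)$ by $\int (f')^2/V''\,d\mu$. For the Gaussian measure this bound is the first term of the alternating expansion of Houdr\'e and Kagan \cite{HK}, see also Ledoux \cite{Le}. Building on an argument of Helffer \cite{He}, Popescu found the subsequent terms for a general potential. In our notation his weights are
\begin{equation}\label{rec}
E_1=V'',\qquad E_{n+1}=E_n+\frac{(w_n'+V'w_n)'}{w_n},\qquad w_n=E_n^{-1/2}.
\end{equation}

\begin{theorem}[Popescu \cite{Po}]\label{t:P}
Let $f$ be smooth and compactly supported, $f_1=f'$ and $f_{j+1}=E_j^{1/2}(f_j/E_j)'$. If $E_1,\dots,E_n$ are positive, then
\[
\sum_{j=1}^n(-1)^{j-1}\int \frac{f_j^2}{E_j}\,d\mu
\]
is an upper bound for $\var_\mu(f)$ when $n$ is odd and a lower bound when $n$ is even.
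\end{theorem}

We write $\ord(V)$ for the supremum of the $n$ such that $E_1,\dots,E_n$ are positive everywhere. Additive constants in $V$ play no role and we drop them. The standard Gaussian has $E_n=n$, and it is the only example of infinite order in \cite{Po}. For the two families below, that paper examines the first three weights and conjectures from simulations how the range of admissible parameters behaves as $n\to\infty$. We prove the two conjectured limits.

\begin{theorem}\label{t:quartic}
Let $V(x)=ax^2/2+bx^4/4$ with $a,b>0$. Its order depends only on $b/a^2$.
\begin{enumerate}
\item $\ord(V)\to\infty$ as $b/a^2\to0$.
\item The set $S$ of ratios $b/a^2$ for which $\ord(V)=\infty$ satisfies $\liminf_{r\to0}|S\cap[0,r]|/r=0$.
\end{enumerate}
Hence the thresholds $t_n=\sup\{t:\ord(V)\ge n\text{ whenever }0<b<ta^2\}$ are positive and decrease to $0$.
\end{theorem}

\begin{theorem}\label{t:log}
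Let $V(x)=x^2/2-a\log x^2$ on $(0,\infty)$.
\begin{enumerate}
\item $\ord(V)\to\infty$ as $a\to\infty$.
\item $\ord(V)<\infty$ for every $a\ge3$.
\end{enumerate}
Hence the thresholds $a_n=\inf\{s\ge0:\ord(V)\ge n\text{ whenever }a>s\}$ are finite and increase to $\infty$.
\end{theorem}

Monotonicity is meant in the wide sense. It is also suggested in \cite{Po} that for each $n$ the admissible parameters form an interval. We do not prove this, and we do not prove that $S$ is empty. If these sets are intervals, their endpoints are the thresholds above.

One might now guess that only Gaussian potentials have infinite order. This is false, even among potentials of quartic growth.

\begin{theorem}\label{t:inf}
For every $p>1$ there is a smooth even potential on $\R$ with $V''>0$ and $V(x)\sim c|x|^p$ at infinity, $c>0$, such that
\[
E_n=(1+(n-1)\beta)V''\quad\text{for all }n,\qquad \beta=\frac{p}{2(p-1)}.
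\]
With $Tg=\sqrt{V''}\,(g/V'')'$, the $n$-th term of Theorem~\ref{t:P} is then
\[
\frac{(-1)^{n-1}}{(1+\beta)(1+2\beta)\cdots(1+(n-1)\beta)}\int\frac{(T^{n-1}f')^2}{V''}\,d\mu .
\]
\end{theorem}

The closest other expansions are those of Papathanasiou \cite{Pa} and of Ernst, Reinert and Swan \cite{ERS}, the latter of which can start with the Brascamp-Lieb term. Their weights are iterated integrals against $\mu$ and are positive by construction. The weights \eqref{rec} are local, and each step uses two more derivatives of $V$, which is why their sign is hard to follow. Intertwinings give further inequalities of Brascamp-Lieb type \cite{ABJ,BJ}. We know of no earlier result on the sign of \eqref{rec} for large $n$ outside the Gaussian case.

The main work is Theorem~\ref{t:quartic}(2). After rescaling, $b/a^2$ becomes a temperature. At temperature zero the recursion can be linearized and all weights are positive (Section~\ref{s:weights}). If positivity persisted on a set of temperatures of positive lower density, each coefficient of the low temperature expansion would grow subexponentially in $n$ (Section~\ref{s:stab}). A resonance in the complex domain forces one of these coefficients to grow exponentially (Section~\ref{s:growth}).

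\section{The weights}\label{s:weights}

We begin with a discrete relative of the Li-Yau inequality \cite{LY}.

\begin{lemma}\label{l:mono}
Suppose that all $E_n$ are positive on an open interval and that, for each $n$, $\liminf E_{n+1}/E_n\ge1$ at both ends. Then $E_{n+1}\ge E_n$ everywhere.
\end{lemma}

\begin{proof}
Put $q_n=E_{n+1}/E_n-1=w_n(w_n'+V'w_n)'$, so that $w_{n+1}=rw_n$ with $r=(1+q_n)^{-1/2}$. If $m_n=\inf q_n$ is negative, it is attained. At that point $r'=0$ and $r''\le0$, whence $q_{n+1}\le r^2q_n=m_n/(1+m_n)$. Thus $m_{n+1}<0$ and $1/m_{n+1}\ge1/m_n+1$. This cannot be repeated indefinitely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:inf}]
An integration by parts shows that
\[
Y(\xi)=\int_0^\infty\cosh(s\xi)\,s^{1/\beta-1}e^{-s^2/(2\beta)}\,ds
\]
solves $Y''-\beta\xi Y'=Y$. Set $w=e^{\beta\xi^2/2}/Y$, $x=\int_0^\xi w$ and $V=\log Y$. Then
\[
V_x=Y'e^{-\beta\xi^2/2},\qquad V_{xx}=w^{-2},\qquad w_x+V_xw=\beta\xi .
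\]
So $(w_x+V_xw)_x/w=\beta V_{xx}$. This quotient is unchanged when $w$ is multiplied by a constant, and the formulas of the theorem follow by induction. By Laplace's method $Y\sim c\,\xi^{1/\beta-1}e^{\beta\xi^2/2}$ as $\xi\to\infty$. Therefore $x\sim c'\xi^{2/p}$ and $V\sim\beta\xi^2/2$, as required.
\end{proof}

We turn to low temperature. A dilation of the variable multiplies all weights by the same positive constant. After such a dilation our two families take the form $\Phi(X)/\hbar$, with
\[
\Phi=2X^2+X^4,\quad \hbar=4b/a^2\qquad\text{and}\qquad \Phi=X^2/2-\log X,\quad\hbar=1/(2a).
\]
For $e_n=\hbar E_n$, and now with $w_n=e_n^{-1/2}$, the recursion reads
\begin{equation}\label{rech}
e_1=\Phi'',\qquad e_{n+1}=e_n+\frac{(\hbar w_n'+\Phi'w_n)'}{w_n},
\end{equation}
which also makes sense for $\hbar=0$. Induction gives, for every $\hbar$,
\begin{equation}\label{ends}
e_n\sim(8n+4)X^2\text{ at }\pm\infty\ \text{ (first family)},\qquad
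e_n\sim X^{-2}\text{ at }0,\quad e_n\to n\text{ at }\infty\ \text{ (second family)}.
\end{equation}
So Lemma~\ref{l:mono} applies to both families whenever the order is infinite.

On an interval where $\Phi'\ne0$ we use $v=\Phi(X)$ as the variable and write $e_n=\frac12\Phi'^2G_n(v,\hbar)$. On functions of $v$, a prime or $D$ means $d/dv$. For $\hbar=0$, \eqref{rech} becomes $G_{n+1}=G_n-G_n'/G_n$, with $G_1=-D\log\Phi'^{-2}$. This is solved by
\begin{equation}\label{zero}
G_n(v,0)=\frac{P_{n+1}}{P_n},\qquad P_n=(-D)^{n-1}P_1,\qquad P_1=\frac{8}{\Phi'^2}.
\end{equation}
Thus at temperature zero all weights are positive exactly when $1/\Phi'^2$ is a strictly completely monotone function of $\Phi$.

For the quartic potential
\[
P_1=\frac{1+\sqrt{1+v}}{2v(1+v)}=\frac1v-\frac1{2(1+v)}-\frac12\int_1^\infty\frac{\nu(dt)}{v+t},\qquad \nu(dt)=\frac{dt}{\pi t\sqrt{t-1}},
\]
and $\nu$ is a probability measure. Hence
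\begin{equation}\label{Pn}
P_n=\frac{(n-1)!}{v^n}\,p_n,\qquad p_n=1-\frac{z^n}2(1+\eta_n),\qquad z=\frac v{1+v},\qquad\eta_n=\int\Big(\frac{v+1}{v+t}\Big)^n\nu(dt).
\end{equation}
On compact subsets of $\{\re v\ge-1/2\}$ we have $|z|\le1$ and $\sup_n|\eta_n|<1$, so $c\le|p_n|\le2$. On compact subsets of $\{\re v>-1/2\}$, $p_n\to1$ exponentially fast.

\begin{proof}[Proof of part (1) of Theorems~\ref{t:quartic} and \ref{t:log}]
For the first family $P_n>0$ on $(0,\infty)$ by \eqref{Pn}. For the second, $\Phi'^{-2}=r(1+r)$, where
\[
r=\frac1{X^2-1},\quad -Dr=2r^2(1+r)\quad(X>1),\qquad r=\frac{X^2}{1-X^2},\quad -Dr=2r(1+r)^2\quad(X<1).
\]
So again $P_n>0$. At the minimum of $\Phi$ we have $e_n=n\Phi''$ when $\hbar=0$. Thus all $e_n$ are positive for $\hbar=0$.

Let $\zeta=X^2/(1+X^2)$, and put $\tilde e_n=(1-\zeta)e_n$ for the first family and $\tilde e_n=\zeta e_n$ for the second. Since $X\partial_X=2\zeta(1-\zeta)\partial_\zeta$, \eqref{rech} expresses $\tilde e_{n+1}$ as a polynomial in $\zeta$, $\hbar$, $\tilde e_n^{\pm1}$, $\partial_\zeta\tilde e_n$ and $\partial_\zeta^2\tilde e_n$. For $\hbar=0$ every $\tilde e_n$ is positive on the closed interval $[0,1]$, by the above and \eqref{ends}. By induction, $\tilde e_n\in C^\infty[0,1]$ depends continuously on $\hbar$ near $0$ and stays positive there.
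\end{proof}

\section{The logarithmic potential}

Here we prove Theorem~\ref{t:log}(2). We magnify the weights near $x=0$ and finish with Liouville's theorem, in the manner of Ushiki's theorem on saddle connections \cite{Us}.

Let $\alpha=2a\ge6$ and assume that $\ord(V)=\infty$. In this section $z=x^2$, $\vartheta=2z\,d/dz$ and $g_n(z)=x^2E_n(x)$. Then
\[
g_1=\alpha+z,\qquad g_{n+1}=g_n+g_n^{1/2}\,\vartheta(\vartheta+1-\alpha+z)\,g_n^{-1/2}.
\]
We have $g_n(0)=\alpha$. The coefficient of $z^j$ in $g_{n+1}$ is $m_j=1+j-j(2j+1)/\alpha$ times that in $g_n$, plus a polynomial in the lower coefficients. Let $m=m_1=2-3/\alpha\in[3/2,2)$. For $j\ge2$,
\[
m_j<1+j(m-1)<m^j,\qquad -m_j\le j^2/3-5j/6-1<(3/2)^j\le m^j,
\]
so $\theta=\sup_{j\ge2}|m_j|m^{-j}<1$. The coefficient $c_n$ of $z$ satisfies $c_{n+1}=mc_n+2$, so $c_nm^{-n}$ has a positive limit.

Fix a small $r>0$, and let $\varepsilon_n$ be the $\ell^1$ norm of the Taylor coefficients of degree at least two of $g_n(rm^{-n}z)$. This norm is submultiplicative, and $u\mapsto(\vartheta^iu)(z/m)$ is bounded for it. Therefore, as long as $\varepsilon_n$ is small,
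\[
\varepsilon_{n+1}\le\theta\varepsilon_n+C(r+\varepsilon_n)^2+Cr,
\]
and so $\varepsilon_n=O(r)$ for all $n$. Each coefficient converges, by induction on its degree and $\theta<1$. Hence $g_n(m^{-n}z)$ converges near $0$ to a nonconstant holomorphic function $F$ with $F(0)=\alpha$ and
\begin{equation}\label{poinc}
F(mz)=F(z)+F^{1/2}\,\vartheta(\vartheta+1-\alpha)F^{-1/2}(z).
\end{equation}
The right side is rational in $F,\vartheta F,\vartheta^2F$. So $F$ extends meromorphically to $\C$, and the convergence extends to the complement of a discrete set. Lemma~\ref{l:mono} gives $F(mz)\ge F(z)\ge\alpha$ for $z>0$. Thus $F$ has no zeros on the positive axis and, by \eqref{poinc}, no poles there.

Put $h(t)=F(e^{2t})^{-1/2}$, $\tau=\frac12\log m$ and $y=(\alpha-1)h-h'$. For real $t$,
\begin{equation}\label{wave}
-y'(t)=h(t)\big(h(t+\tau)^{-2}-h(t)^{-2}\big)\ge2\big(h(t+\tau)^{-1}-h(t)^{-1}\big)\ge0 .
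\end{equation}
So $y$ decreases from a finite limit at $-\infty$. As $h$ is positive and bounded, $y\ge0$ and $h(t)=\int_0^\infty e^{-(\alpha-1)s}y(t+s)\,ds$. Consequently $h$ has a limit $h_\infty$ at $+\infty$, and $h'\to0$. Integrating \eqref{wave} shows that $\int_t^{t+\tau}1/h$ is bounded, so $h_\infty>0$.

The sequence $h_j(t)=h(t+(n+j)\tau)$, $j\ge0$, solves
\[
h_j''=(\alpha-1)h_j'+h_j(h_{j+1}^{-2}-h_j^{-2}).
\]
This is an ordinary differential equation in $\ell^\infty$, holomorphic near the equilibrium $h_j\equiv h_\infty$. As $n\to\infty$, the data at $t=0$ tend to this equilibrium. By continuous dependence, the solution extends holomorphically to the complex disc $|t|\le\pi$ for large $n$, and tends to the equilibrium uniformly there. Thus $F(m^nz)\to h_\infty^{-2}$ uniformly on $1\le|z|\le m$, and $F$ has a finite limit at infinity.

Being nonconstant, $F$ has a pole $z_0=e^{2t_0}$, say of order $d$. The last term of \eqref{poinc} equals $\frac14d(d-2)(t-t_0)^{-2}+O(|t-t_0|^{-1})$, which does not cancel this pole for any $d\ge1$. So $mz_0,m^2z_0,\dots$ are poles too. This contradicts the finite limit at infinity and proves Theorem~\ref{t:log}.

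\section{The quartic potential: consequences of positivity}\label{s:stab}

From now on $\Phi=2X^2+X^4$, and $S$ is the set of $\hbar>0$ for which all $e_n$ are positive. It is a countable intersection of semialgebraic sets, hence measurable.

\begin{proposition}\label{p:stab}
If $\liminf_{r\to0}|S\cap[0,r]|/r>0$, then
\begin{equation}\label{subexp}
\limsup_{n\to\infty}\big|\partial_v^i\partial_\hbar^jG_n(v,0)\big|^{1/n}\le1\qquad\text{for all }i,j\ge0\text{ and }v>0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and a compact interval $K\subset(0,\infty)$, and let $N$ be large. Constants may depend on $\delta$ and $K$, but not on $N$. In the first two steps $\hbar\in S$ and $\hbar\le e^{-\delta N}$.

\emph{Step 1: for $n\le N^2$, on any fixed compact subset of $(0,\infty)$,}
\begin{equation}\label{approx}
G_n\ge c,\qquad G_{n+1}=G_n-G_n'/G_n+O(\hbar N^C).
\end{equation}
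We work in the variable $X$, with $n\le2N^2$. By Lemma~\ref{l:mono}, $w_n\le w_1$, and $y_n=\hbar w_n'+\Phi'w_n$ satisfies
\[
y_n'=w_n(e_{n+1}-e_n)\ge2(1/w_{n+1}-1/w_n)\ge0 .
\]
Take a bump function $\chi\ge0$ supported in $(0,\infty)$, to the left of the compact set. Since $\int\chi y_n'=\int(\hbar\chi''-\Phi'\chi')w_n\le C$, we get $\int\chi/w_n\le Cn$. By Cauchy-Schwarz $\int\chi w_n\ge c/n$, and so $\int\chi y_n\ge c/n-C\hbar$. As $y_n$ increases, $y_n\ge c/n$ to the right of the support of $\chi$. Integrating $(e^{\Phi/\hbar}w_n)'=e^{\Phi/\hbar}y_n/\hbar$ gives $w_n\ge c/n$ on the compact set.

If $\hbar Y''+\Phi'Y'=R$ on a compact interval of $(0,\infty)$, then $|Y'|\le C(\sup|Y|+\sup|R|)$ on a slightly smaller one. Indeed, the mean value theorem bounds $Y'$ at some point near the left end, and one integrates from there. We apply this to $Y=w_n$, for which $R=w_n(e_{n+1}-e_n-\Phi'')$, and then to $Y=w_n'$. The result is $w_n''/w_n=O(N^C)$, which gives \eqref{approx}.

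\emph{Step 2: the function $u_n=G_n(v,\hbar)/G_n(v,0)-1$ satisfies}
\begin{equation}\label{real}
|u_n|\le e^{-cN}\qquad\text{on }K,\text{ for }n\le N .
\end{equation}
We adapt Bernstein's proof that completely monotone functions are analytic. Put $R_1=P_1$ and $R_{n+1}=R_nG_n>0$. Let $L=N^2$ and let $r>0$ be a small constant, chosen below. By \eqref{approx} and induction, $-R_n'=R_{n+1}(1+O(\hbar N^C))$ on $[r,1/r]$ for $n\le L$. We integrate repeatedly from the right endpoint. All terms being positive, we obtain
\[
R_n(v)=\big(1+O(e^{-\delta N/2})\big)\Big[(-D)^{n-1}\Pi(v)+\int_v^{1/r}\frac{(s-v)^{L-n}}{(L-n)!}R_{L+1}(s)\,ds\Big],
\]
where $\Pi(v)=\sum_{i<L}R_{i+1}(1/r)(1/r-v)^i/i!$. For $n=1$ and $v=r$ both terms in the bracket are bounded. It follows that $\Pi$ is bounded on the complex disc $|v-1/r|\le1/r-r$. It also follows that for $v\ge2r$ and $n\le N+1$ the integral is at most $C(L/r)^n(1-r^2)^{L-n}\le e^{-cN^2}$.

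So $\Pi-P_1$ is bounded on the disc, and it is $O(e^{-\delta N/2})$ on the slit $[2r,1/r]$. As $r\to0$, the harmonic measure of the slit in the disc, seen from $s$, tends to $1-2|\arg s|/\pi$. Choose $\theta>0$ with $-\log\cos\theta\le\delta\theta/8$. Then choose $r$ so that this harmonic measure is at least $\theta/2$ on all the circles $|s-v|=v\cos\theta$, $v\in K$. The two constants theorem and Cauchy's inequality give
\[
|D^{n-1}(\Pi-P_1)(v)|\le C(n-1)!\,(v\cos\theta)^{-n}e^{-\delta\theta N/4},\qquad v\in K.
\]
By \eqref{Pn}, $R_n/P_n=1+O(e^{-cN})$ on $K$ for $n\le N+1$, and \eqref{real} follows.

\emph{Step 3: complex temperatures.} We replace $S$ by a compact subset of $S\cup\{0\}$ which still has positive lower density at $0$. Write $\hbar=e^{-\delta N}\tau$ and $T=[0,1]\cap e^{\delta N}S$. Let $g_K$ and $g_T$ be the Green functions of the complements of $K$ and $T$, with pole at infinity. We refer to \cite{Ra} for potential theory. For $r\le1$ the set $T\cap[0,r]$ has length, and therefore capacity, at least $cr$. Hence $\max_{|\tau|=4}g_T\le C$ and $\max_{|\tau|=2r}g_T\le(1-c)\max_{|\tau|=4r}g_T$, so that
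\begin{equation}\label{holder}
g_T(\tau)\le C|\tau|^c\qquad(|\tau|\le1).
\end{equation}

Let $\mathcal D_s=\{(v,\tau):g_K(v)<s,\ g_T(\tau)<s\}$. We use the two constants theorem in the product form that goes back to Siciak \cite{Si}. If $u$ is holomorphic on $\mathcal D_s$, with $|u|\le M$ there and $|u|\le m\le M$ at the points of $K\times T$, then
\begin{equation}\label{twoc}
|u|\le m^{1-\theta}M^\theta\quad\text{on }\mathcal D_{\theta s},\qquad0<\theta<1 .
\end{equation}
Indeed, $\tau\mapsto\log\max\{|u(v,\tau)|:g_K(v)=g_T(\tau)\}$ is subharmonic off $T$, as one sees by parametrizing the ellipses with the Joukowski map and a local harmonic conjugate of $g_T$. The maximum principle, in which polar boundary sets may be ignored, then gives \eqref{twoc}.

Suppose that $n<N$ and that $u_n$ is holomorphic with $|u_n|\le1/2$ on $\mathcal D_{s_n}$. As $u_1=0$, we may start with a small constant $s_1$. Now $G_{n+1}$ is a polynomial in $\hbar,G_n^{\pm1},G_n',G_n''$ with coefficients holomorphic for $\re v>0$. By \eqref{Pn} and Cauchy's inequalities, $|u_{n+1}|\le(N/s_n)^C$ on $\mathcal D_{(1-1/N)s_n}$. By \eqref{real} and \eqref{twoc}, $|u_{n+1}|\le1/2$ on $\mathcal D_{s_{n+1}}$, where
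\[
s_{n+1}=s_n\big(1-CN^{-1}\log(N/s_n)\big).
\]
By induction $\log(N/s_n)\le(1+2C/N)^n\log(N/s_1)$, so $s_N\ge N^{-C'}$. By \eqref{holder}, $\mathcal D_{s_N}$ contains a polydisc of radius $N^{-C''}$ about each point $(v,0)$, $v\in K$. Therefore $|\partial_v^i\partial_\hbar^jG_N(v,0)|\le N^{O(1)}e^{j\delta N}$ on $K$. Since $\delta$ and $K$ are arbitrary, \eqref{subexp} follows.
\end{proof}

\section{The quartic potential: exponential growth}\label{s:growth}

Together with Proposition~\ref{p:stab}, the next statement completes the proof of Theorem~\ref{t:quartic}.

\begin{proposition}\label{p:growth}
Property \eqref{subexp} does not hold.
\end{proposition}

We assume \eqref{subexp} throughout this section and derive a contradiction.

\subsection{A transport equation}
We treat $G_n$ as a formal power series in $\hbar$. If $\phi$ solves $e_n\phi+\Phi'\phi_X-\hbar\phi_{XX}=0$, then $w_n\phi_X$ solves the same equation with $e_{n+1}$. This is the commutation relation of \cite{Po}, and it is checked by dividing by $e_n$ and differentiating. In terms of $A=\phi^2$ and $B=-A'/A$ the equation reads
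\[
G_n=B+\hbar\big(\tfrac12B^2-B'-\tfrac12G_1B\big),
\]
and $2(w_n\phi_X)^2=AB^2/G_n$. The displayed equation has a unique formal solution $B_n$, whose coefficients are differential polynomials in $G_1$ and the coefficients of $G_n$. Define
\[
A_1=P_1\exp\int_1^v(G_1-B_1),\qquad A_{n+1}=A_nB_n^2/G_n .
\]
Then $B_n=-A_n'/A_n$ for all $n$, and
\begin{equation}\label{Arec}
A_{n+1}=\frac{-A_n'}{1+\hbar Z_n},\qquad Z_n=\frac{A_n'}{2A_n}-\frac{A_n''}{A_n'}-\frac{G_1}2 .
\end{equation}
Write $A_n=P_n+\sum_{j\ge1}\hbar^jA_{n,j}$ and $S_{n,j}=A_{n+1,j}+A_{n,j}'$. In particular
\begin{equation}\label{S1}
S_{n,1}=\frac{P_n'^2}{2P_n}-P_n''-\frac{G_1}2P_n' .
\end{equation}
The $A_{1,j}$ are holomorphic in $\C\setminus(-\infty,0]$. By \eqref{Pn} and \eqref{Arec}, all $A_{n,j}$ are meromorphic there, with poles only in $\re v<-1/2$.

We write $A_j\prec\sigma$, for a positive continuous function $\sigma$, if $|A_{n,j}|\le n!\,\sigma^{-n}e^{o(n)}$ locally uniformly in $\re v>0$. The same bound then holds for the derivatives. We define $S_j\prec\sigma$ in the same way. Let
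\[
\mathcal A_j(v,t)=\sum_{n\ge0}A_{n+1,j}(v)\frac{t^n}{n!},\qquad\mathcal S_j(v,t)=\sum_{n\ge0}S_{n+1,j}(v)\frac{t^n}{n!},
\]
and let $\rho_j(v)$ be the radius of convergence of the first series. The quotient $A_n/P_n$ is a product of $n$ series with constant term $1$, whose coefficients are controlled by \eqref{subexp}. Hence
\begin{equation}\label{axis}
\rho_j(v)\ge v\qquad\text{for }v>0,\ j\ge1 .
\end{equation}
If $S_j\prec\sigma$, we can integrate the equation $(\partial_t+\partial_v)\mathcal A_j=\mathcal S_j$. For small $t$ and $h$ this gives
\begin{align}
\mathcal A_j(v,t)&=A_{1,j}(v-t)+\int_0^t\mathcal S_j(v-t+s,s)\,ds,\label{forward}\\
\mathcal A_j(v+h,t+h)&=\mathcal A_j(v,t)+\int_0^h\mathcal S_j(v+s,t+s)\,ds.\label{shift}
\end{align}
The next lemma is an elementary case of Zerner's continuation principle \cite{Ze}.

\begin{lemma}\label{l:touch}
Let $S_j\prec\sigma$.
\begin{enumerate}
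\item The function $\min(\rho_j,\sigma)$ is positive and lower semicontinuous. If $\rho_j\ge\sigma$ everywhere, then $A_j\prec\sigma$.
\item If $\rho_j(v)<\sigma(v)$, there is $v^*\in\C$ such that $\rho_j(s)\le|s-v^*|$ for $s$ near $v$, with equality at $s=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positivity follows from \eqref{forward}. By \eqref{shift}, $\mathcal A_j$ is holomorphic near $\{v\}\times\{|t|\le r\}$ for every $r<\min(\rho_j(v),\sigma(v))$, which gives (1). For (2), take a singular point $t^*$ of $\mathcal A_j(v,\cdot)$ on its circle of convergence, and put $v^*=v-t^*$. If $\rho_j(v+h)>|t^*+h|$ for a small $h$, then \eqref{shift} would continue $\mathcal A_j(v,\cdot)$ across $t^*$.
\end{proof}

\subsection{The first correction}
The zeros of the $P_n$ accumulate on the line $\re v=-1/2$, and they determine the growth of $A_{n,1}$.

\begin{lemma}\label{l:first}
We have $A_1\prec\min(|v|,\re v+1/2)$. If $\re v_0>0$ and $|v_0|>\re v_0+1/2$, then $\rho_1(v_0)=\re v_0+1/2$.
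\end{lemma}

\begin{proof}
By \eqref{Pn} and \eqref{S1}, $|S_{n,1}|\le Cn\cdot n!\,|v|^{-n}$ on compact subsets of $\{\re v\ge-1/2\}\setminus[-1/2,0]$. So the right side of \eqref{forward} is holomorphic for $|t|<\min(|v|,\re v+1/2)$. This is the first assertion.

Suppose that $\rho_1(v_0)>\re v_0+1/2$, and let $v_1=-1/2+i\im v_0$. We use \eqref{shift} with $h=v_0-v$. On the segment of integration $|v+s|\ge|s|+|v_0|-|h|$. So, for a small $c>0$, this formula continues $\mathcal A_1$ as a bounded holomorphic function to the set where $\re v>-1/2$, $|v-v_0|<\re v_0+1/2+c$ and $|t|<c$. By Cauchy's inequalities and continuity,
\begin{equation}\label{tame}
|A_{n+1,1}(v)|\le C^nn!\qquad\text{for all $v$ near $v_1$ with }\re v=-1/2 .
\end{equation}
We contradict this by finding $v$ and $n$ for which a single pole dominates.

Take $v$ on this line with $z(v)=e^{2\pi id/q}$, where $q$ is a prime not dividing $d$, and let $q\to\infty$ and $v\to v_1$. Near $v$ we use the coordinate $\ell=\log(z(s)/z(v))$. From \eqref{Pn}, $\eta_m(s)=O(|m|^{-1/2})$ for $s$ near $v_1$, even for complex $m$ in a thin sector about the positive axis. Fix a small $r$. For large $m$, take a rectangle in the $\ell$-plane with two sides on $\re\ell=\pm r$, and two sides at heights $\pm\im\ell\in[r,2r]$ on which $z^m$ is negative. Then $|p_m|\ge c$ on its boundary. For the finitely many other $m$, take a small disc without zeros. We apply the residue theorem to each term of
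\[
A_{n+1,1}=(-D)^nA_{1,1}+\sum_{m\le n}(-D)^{n-m}S_{m,1}
\]
and find from \eqref{S1} that
\begin{equation}\label{poles}
A_{n+1,1}(v)=\frac12\sum_{m\le n}\sum_s\frac{(n-m)!\,P_m'(s)}{(v-s)^{n-m+1}}+O(C^nn!).
\end{equation}
Here $s$ runs over the zeros of $p_m$ in the rectangle. They are given by
\begin{equation}\label{zeros}
m\ell=\log2+2\pi i\theta-\log(1+\eta_m(s)),\qquad\theta\in\mathbb Z-md/q,\quad|\theta|\le rm,
\end{equation}
with at most one zero for each $\theta$. So there are $O(n^2)$ terms, and in each of them $|s-v|\ge c/m$ and $|P_m'(s)|\asymp m!\,|s|^{-m}$.

Let $s_m$ solve the equation in \eqref{zeros} with $\theta=0$. It is defined and holomorphic for all large $m$ in the sector, and for integer $m$ it occurs in \eqref{poles} exactly when $q$ divides $m$. By Cauchy's inequalities, for real $m$,
\[
-\log|s_m-v|=\log m+\mathrm{const}+\varepsilon(m),\qquad\varepsilon^{(i)}(m)=O(m^{-i-1/2}).
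\]
The corresponding term has modulus comparable to $e^{U(m)}$, where
\[
U(m)=\log\big(\Gamma(n-m+1)\Gamma(m+1)\big)-m\log|v|-(n-m+1)\log|s_m-v| .
\]
For $m\asymp n/\log n$ we have $U'(m)=(1+o(1))n/m-\log n$ and $U''(m)\sim-n/m^2$, and replacing $n$ by $n+1$ changes $U'(m)$ by $O(1/m)$. Put $m_*=q\lfloor q\sqrt{\log q}\rfloor$. We can thus choose $n\sim m_*\log m_*$ with $U'(m_*)=O(1/m_*)$. Then
\begin{equation}\label{main}
e^{U(m_*)}\ge c^n\,n!\,(n/\log n)^n .
\end{equation}
We split the other terms of \eqref{poles} into three groups, each of total size $o(e^{U(m_*)})$.

First, since $\binom nm\ge(n/m)^m$, every term is at most
\[
C^nn!\,m^nn^{-m}=C^nn!\,(n/\log n)^n(xe^{-x})^n,\qquad x=(m\log n)/n .
\]
By \eqref{main}, this disposes of $m\notin[m_*/L,Lm_*]$ for a large constant $L$. On the remaining range
\[
U(m)\le U(m_*)+C|m-m_*|/m_*-c(m-m_*)^2n/m_*^2 .
\]

Second, a term with $\theta=0$ and $m=m_*+iq$, $i\in\mathbb Z\setminus\{0\}$, is at most $Ce^{U(m_*)}e^{-ci^2\sqrt{\log q}}$, because $q^2n/m_*^2\asymp\sqrt{\log q}$.

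Third, let $\theta\ne0$, so that $|\theta|\ge1/q\gg m^{-1/2}$. Denote by $\ell_\theta$ and $\ell_0$ the coordinates of $s$ and $s_m$. From \eqref{zeros},
\[
m\ell_0=\log2+O(m^{-1/2}),\qquad m(\ell_\theta-\ell_0)=2\pi i\theta\,(1+O(1/m)).
\]
Also $(s-v)/(s_m-v)=(\ell_\theta/\ell_0)(1+O(|\theta|/m))$. It follows that $|s-v|^2\ge(1+c\theta^2)|s_m-v|^2$. As $|\theta|\le m=o(n)$, the term is at most
\[
Ce^{U(m)+C|\theta|}(1+c\theta^2)^{-n/4}\le Ce^{U(m_*)-cn/q^2}.
\]
This suffices, because $n/q^2\asymp(\log n)^{3/2}$.

So $|A_{n+1,1}(v)|\asymp e^{U(m_*)}$, and \eqref{main} contradicts \eqref{tame}.
\end{proof}

\subsection{The higher corrections}
We need an integer $J$ and a number $\lambda=1-k$ satisfying the resonance relation
\begin{equation}\label{res}
(1-k)^J=1-Jk .
\end{equation}
For a large integer $l$ let $J=\lfloor2\pi^2l^2/(\log l+\sqrt{\log l})\rfloor$. The map $\xi\mapsto2\pi il+\log(1+J(e^{\xi/J}-1))$ sends the closed unit disc about $2\pi il+\log(2\pi il)$ into itself. If $\xi$ is a fixed point, $\lambda=e^{\xi/J}$ satisfies \eqref{res}, and
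\[
J\log\re\lambda=\re\xi+J\log\cos(\im\xi/J)=-\sqrt{\log l}+O(1),\qquad\im\lambda\sim2\pi l/J .
\]
Writing $k=\epsilon-i\kappa$, we therefore have, as $l\to\infty$,
\begin{equation}\label{sizes}
\kappa\to0,\qquad J\kappa^2\to\infty,\qquad0<\epsilon=o(\kappa^2).
\end{equation}
Put
\[
v_0=\frac\lambda{2\epsilon},\qquad\varphi(v)=\log\frac{|v|}{\re v+1/2}.
\]
Then $\re v_0+1/2=1/(2\epsilon)$ and $\varphi(v_0)=\log|\lambda|>0$, so Lemma~\ref{l:first} applies at $v_0$.

Write $v=|v_0|e^{x+i\theta}$. Fix a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)\times(1/2,2)$ and equal to $1$ near $(0,1)$, and set
\[
\Psi(x,\theta)=-\log\cos\theta-\chi(x,|\theta|/\kappa)\log\Big(1+\frac1{2\re v}\Big),\qquad\sigma_\beta=|v|e^{-\beta\Psi}.
\]
By \eqref{sizes}, the derivative $\partial_x^i\partial_\theta^j$ of the cutoff term is $o(\kappa^{2-j})$ for $i+j\le2$. So for large $l$ the function $\Psi$ is strictly increasing in $|\theta|$, $\Psi\ge\max(\varphi,0)$, and $\Psi=\varphi$ near $v_0$.

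\begin{lemma}\label{l:slide}
Let $l$ be large enough. If $\beta\ge3/2$ and $S_j\prec\sigma_\beta$, then $A_j\prec\sigma_\beta$.
\end{lemma}

\begin{proof}
By symmetry we may take $\theta\ge0$. We first check that, for $\theta>0$, the function $\sigma=\sigma_\beta$ satisfies
\begin{equation}\label{barrier}
\nabla^2\sigma(\nabla\sigma,\nabla\sigma)>0\quad\text{wherever }|\nabla\sigma|=1,
\end{equation}
the derivatives being Euclidean in $v$. Off the support of the cutoff, $|\nabla\sigma|^2=(1+\beta^2\tan^2\theta)\cos^{2\beta}\theta$. This function of $\theta$ rises from $1$ until $\tan^2\theta=1/\beta$, and has negative derivative afterwards. Since $\partial_\theta\sigma<0$ and $2\nabla^2\sigma(\nabla\sigma,\nabla\sigma)=\nabla\sigma\cdot\nabla|\nabla\sigma|^2$, \eqref{barrier} holds there.

On the support, as $l\to\infty$ and uniformly in $\beta$,
\[
|\nabla\sigma|^2=e^{-(1+o(1))\beta\theta^2}(1+s),\qquad s=(1+o(1))\beta^2\theta^2 .
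\]
If this equals $1$, then $\log(1+s)/s=(1+o(1))/\beta\le3/4$. So $s\ge c$, hence $\beta\to\infty$, hence $s\to\infty$ and $\beta\theta^2\to\infty$. Then $|v|^2|\nabla\log\sigma|^2\sim\beta^2\theta^2$ dominates $|v|^2|\nabla^2\log\sigma|=O(\beta)$, which gives \eqref{barrier}.

Now fix $\delta_0>0$. For $\delta\ge\delta_0$ and $\delta'>0$ let
\[
\phi_\delta=|v|\exp\big(-\beta\Psi(x,\theta+\delta+\delta'\sqrt{1+x^2})\big),
\]
extended by $0$ where the shifted angle is at least $\pi/2$. On $\theta\ge0$ these functions are smaller than $\sigma$, and they vanish outside a fixed compact subset of $\{\re v>0\}$. If $\delta'$ is small, they satisfy \eqref{barrier}. Indeed, $|\nabla\phi_\delta|<1$ when the shifted angle is near $\pi/2$. For the other angles we use compactness: \eqref{barrier} is an open condition, invariant under rotations, and $\sigma$ is homogeneous of degree one for $|x|\ge1$.

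Decrease $\delta$ from $\pi/2$ to $\delta_0$, and suppose that $\phi_\delta$ touches $\min(\rho_j,\sigma)$ from below at some point $v$. Then $0<\rho_j(v)<\sigma(v)$, and $v$ is not real by \eqref{axis}. By Lemma~\ref{l:touch}(2), $\phi_\delta\le|\cdot-v^*|$ near $v$, with equality at $v$. So $\nabla\phi_\delta(v)$ is the unit vector along $v-v^*$, and the second derivative in this direction is nonpositive. This contradicts \eqref{barrier}. Hence $\rho_j\ge\phi_{\delta_0}$. We let $\delta'\to0$, then $\delta_0\to0$, and apply Lemma~\ref{l:touch}(1).
\end{proof}

Give $u_{n,i}=A_{n,i}/P_n$ and its derivatives the weight $i$. By \eqref{Arec}, $S_{n,j}/P_n$ is a polynomial in these, of weight at most $j-1$, whose coefficients grow at most polynomially in $n$, locally uniformly in $v$. Lemma~\ref{l:first} gives $A_1\prec\sigma_1$. By Lemma~\ref{l:slide} and induction,
\begin{equation}\label{orders}
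S_j\prec\sigma_{j-1},\qquad A_j\prec\sigma_{\max(j-1,3/2)}\qquad(j\ge2).
\end{equation}
In $S_{n,J+1}/P_n$, every monomial of weight less than $J$, or containing some $u_{n,i}$ with $i\ge2$, is therefore at most $e^{n(J-1/2)\Psi+o(n)}$. The remaining monomials come from the term $\hbar A_n'^2/(2A_n)$ in the expansion of \eqref{Arec}, and their sum is $\frac12(-1)^Ju_{n,1}^{J-2}(u_{n,1}')^2$.

Near $v_0$ we use the coordinate $\zeta=k\log(v/v_0)$, and we put
\[
f_n=\frac{v^nA_{n,1}}{(n-1)!},\qquad F_n=\frac{v^nA_{n,J+1}}{(n-1)!}.
\]
Since $p_n\to1$ exponentially, we have shown that in a fixed neighborhood of $v_0$
\begin{equation}\label{system}
\begin{aligned}
f_{n+1}&=f_n-\frac kn\partial_\zeta f_n+O(e^{n(\varphi-c)}),&|f_n|&\le e^{n\varphi+o(n)},\\
F_{n+1}&=F_n-\frac kn\partial_\zeta F_n+\frac{(-1)^Jk^2}{2nv}f_n^{J-2}(\partial_\zeta f_n)^2+O(e^{n(J\varphi-c)}),\qquad&|F_n|&\le e^{nJ\varphi+o(n)} .
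\end{aligned}
\end{equation}
By Lemma~\ref{l:first}, $|f_M(v_0)|=e^{M\varphi(v_0)+o(M)}$ along some sequence $M\to\infty$.

\subsection{The resonance}
Relation \eqref{res} says that at $v_0$ the forcing term in \eqref{system} behaves like a solution of the unforced equation. We show that this is incompatible with the bound on $F_n$. We rescale at a maximum point, as in Wiman-Valiron theory, and arrive at an integral of Melnikov type.

Put $y=\re\zeta$, and keep $x=\log|v/v_0|$. Since $\re v+1/2=(1+\re(\lambda(v/v_0-1)))/(2\epsilon)$, Taylor's formula gives
\[
\varphi=\log|\lambda|+y+\tfrac12H+O(|\zeta|^3),\qquad H=y^2-\epsilon x^2+(1-\epsilon)(y-\epsilon x)^2/\kappa^2 .
\]
Define
\[
c_j=-\frac k{\lambda^j}=\frac{1-\lambda^{-j}}j\quad(j=1,J),\qquad\omega=\frac{(J+1)\kappa^2}{2J},\qquad Q(\tau,y)=\frac{y^2}{\kappa^2}+\frac{\tau y}J+\frac{\omega\tau^2}{2J}.
\]
The form $Q$ is chosen so that $y+Q_\tau=\omega Q_y$. It is positive definite, and $Q\ge\frac J{J+1}y^2/\kappa^2$. By \eqref{sizes}, $\re c_1\sim\kappa^2$ and $\re c_J\sim1/J$, while $H\le\frac32y^2/\kappa^2-\frac12\epsilon x^2$ for large $l$. We now fix $l$ so large that
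\begin{equation}\label{const}
\re c_J<\omega<\re c_1,\qquad Q(1,-\re c_J)<\tfrac12\re c_J,\qquad Q-\tfrac12H\text{ is positive definite in }(\tau,x,y).
\end{equation}
From here on, limits are taken along the sequence $M\to\infty$.

Let $\tau=n/M-1$ and $W(n,\zeta)=n(\log|\lambda|+y)+MQ(\tau,y)$. On a small fixed region $|\tau|,|\zeta|\le r$ we have $W-n\varphi\ge cM(\tau^2+|\zeta|^2)$. Let
\[
K=\max\ e^{-W}\max\big(|f_n|,\ |M^{-3/2}F_n|^{1/J}\big)
\]
over this region, attained at $(n_*,\zeta_*)$. By \eqref{system} and the choice of $M$, we have $K=e^{o(M)}$, $n_*/M\to1$ and $\zeta_*\to0$. Let $W_*$ and $\Delta=o(1)$ be the values of $W$ and $Q_y$ at this point. For $n=n_*+t\sqrt M$ and $\zeta=\zeta_*+\xi/\sqrt M$ we have the identity
\begin{equation}\label{Wexp}
W=W_*+(\log|\lambda|+\omega\Delta)(n-n_*)+(n_*+M\Delta)\re(\zeta-\zeta_*)+t\re\xi+Q(t,\re\xi).
\end{equation}

We claim that $\Delta=O(M^{-1/2})$. If the maximum is attained by $f$, let $j=1$ and $h_n=f_n/(Ke^{W_*})$. Otherwise let $j=J$ and $h_n=M^{-3/2}F_n/(Ke^{W_*})^J$. At $\zeta_*$,
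\begin{equation}\label{neigh}
|h_{n_*}|=1,\qquad|h_{n_*\pm1}|\le(|\lambda|e^{\omega\Delta})^{\pm j}(1+O(1/M)).
\end{equation}
For $|n-n_*|\le1$, \eqref{Wexp} shows that $h_ne^{-j(n_*+M\Delta)(\zeta-\zeta_*)}$ is bounded on $|\xi|\le1$. By Cauchy's inequality, $\partial_\zeta h_n=j(n_*+M\Delta)h_n+O(\sqrt M)$ at $\zeta_*$. In the same way $\partial_\zeta f_n=O(MKe^{W_*})$, so the normalized forcing term in \eqref{system} is $O(M^{-1/2})$. Using $1-jk=\lambda^j$, we get at $\zeta_*$
\[
h_{n+1}=\lambda^j(1+jc_j\Delta M/n_*)\,h_n+O(M^{-1/2}),\qquad n=n_*-1,\ n_* .
\]
The two inequalities in \eqref{neigh} now give $|1+jc_j\Delta M/n_*|=e^{j\omega\Delta}+O(M^{-1/2})$. That is, $(\re c_j-\omega+o(1))\Delta=O(M^{-1/2})$, and the claim follows from \eqref{const}.

With $\Lambda=Ke^{W_*}\lambda^{n-n_*}e^{n_*(\zeta-\zeta_*)}$, set
\[
g_1(t,\xi)=f_n/\Lambda,\qquad g_J(t,\xi)=M^{-3/2}F_n/\Lambda^J .
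\]
By \eqref{Wexp} and the claim,
\begin{equation}\label{gauss}
|g_j(t,\xi)|^{1/j}\le\exp\big(t\re\xi+Q(t,\re\xi)+C|t|+C|\xi|\big),\qquad\max_{j=1,J}|g_j(0,0)|=1 .
\end{equation}
These functions are holomorphic in $\xi$. By \eqref{system} and \eqref{res}, their difference quotients in $t$, with step $M^{-1/2}$, are locally bounded. Along a subsequence they therefore converge locally uniformly to functions on $\R\times\C$, again denoted by $g_1$ and $g_J$. The limits satisfy \eqref{gauss} and
\[
\partial_tg_1=c_1(\partial_\xi-t)g_1,\qquad\partial_tg_J=c_J(\partial_\xi-Jt)g_J+\gamma g_1^J,\qquad\gamma=\frac{(-1)^Jk^2}{2v_0\lambda^J}\ne0 .
\]
Put
\[
I(t,\xi)=e^{Jc_Jt^2/2}g_1(t,\xi-c_Jt)^J,\qquad Y(t,\xi)=e^{Jc_Jt^2/2}g_J(t,\xi-c_Jt).
\]
By \eqref{gauss} and the second condition in \eqref{const}, both are $O(e^{-ct^2})$, locally uniformly in $\xi$. The two equations become
\[
\partial_tI=(c_1-c_J)(\partial_\xi-Jt)I,\qquad\partial_tY=\gamma I .
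\]
Let $I_i(\xi)=\int_\R t^iI(t,\xi)\,dt$. The second equation gives $I_0\equiv0$. The first gives $-iI_{i-1}=(c_1-c_J)(I_i'-JI_{i+1})$ for $i\ge0$. Since $c_1\ne c_J$, all the moments $I_i$ vanish. A function with Gaussian decay and vanishing moments is zero, so $I\equiv0$. Then $Y$ is independent of $t$, and hence zero as well. Thus $g_1=g_J=0$, contrary to \eqref{gauss}. This proves Proposition~\ref{p:growth} and, with it, Theorem~\ref{t:quartic}.

\end{document}
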